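# DERIVATIVE FREE MULTILEVEL OPTIMIZATION WITH A FIXED NUMBER OF FUNCTION VALUES PER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a deterministic method can locate the nondegenerate global minimizer of an analytic function of $n$ variables, when it receives $m$ function values on each of $r$ discretization levels and the error on level $i$ is at most $\theta^i$. For fixed $n,m,\theta$ and large $r$, the best worst-case error has the exact order $r^\alpha\theta^r$, where $\alpha>1$ solves $\cot(\pi/(2\alpha))=2n\ln(1/\theta)/(\pi m)$. If the gradients of the levels also converge at the rate $\theta^i$ and their Hessians are bounded, the factor $r^\alpha$ remains for $m=1$ and disappears for $m\ge2$, in every dimension.

**Keywords:** Derivative-free optimization; multilevel optimization; interpolation sets; numerical differentiation; lower bounds.

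**AMS Subject Classification:** 90C56, 65K05, 65D25, 65Y20, 31A05.

## 1. Introduction

An objective function $f$ that is defined through a differential equation is available only through discretizations $f_1,f_2,\dots$ of increasing accuracy and cost. Nested iteration [8] spends a fixed number of iterations on each level and ends with an error of the size of the discretization error. The multilevel optimization methods in [7, 14] rely on gradients. Karasözen [9] proposed a version without derivatives, in which the interpolation set of one level can be handed to the next. In his shape optimization example with four variables, this lowers the number of evaluations on each of the two finest levels from about 50 to 19. We ask how far this number can be lowered. If the old function values are handed on together with the points, can a method keep up with the discretization error by adding only one or two values per level?

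Convergence of derivative-free methods with several accuracies is proved in [12, 17]. Cost bounds are known for multi-fidelity global search under Lipschitz-type conditions [5, 6], and for methods with a hierarchy of gradients [2, 15]. These works do not address a fixed budget of values per level. The closest results concern differentiation from values with a common error bound $\epsilon$. Forward and central differences have errors of order $\epsilon^{1/2}$ and $\epsilon^{2/3}$ [4], and optimal nodes for formulas of higher order are studied in [3, 18]. The admissible noise for minimization under finite smoothness is studied in [11], and the continuation of analytic functions from inexact data in [19]. A general theory of information with varying precision is given in [16].

In our problem, all but a few values are much less accurate than the finest level. Suppose that $|f_i-f|\le\theta^i$ and that $f$ is analytic. A formula with $k$ equally spaced nodes per direction in an interval of length $t$ has the error bound $(Ct)^k+C^k\theta^r/t$. Balancing the two terms loses a factor $e^{O(\sqrt r)}$ against $\theta^r$.

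In this paper we show that the true loss is a power of $r$, and we find the power. We consider deterministic methods and analytic objectives with a nondegenerate global minimizer. The number $n$ of variables is the same on all levels, as in the example of [9]. With $m$ values per level, the optimal error after $r$ levels lies, for large $r$, between two constant multiples of $r^\alpha\theta^r$, where

$$\alpha=\frac{\pi}{2\arctan\dfrac{\pi m}{2n\ln(1/\theta)}}. \tag{1}$$

For a discretization of order $p$ with finest mesh width $h$, this is $h^p|\ln h|^\alpha$. If the gradients of the levels converge at the same rate and their Hessians are bounded, two values per level remove the logarithmic factor, but one value does not. To our knowledge these results are new.

The upper bound uses an interpolation set whose points move towards the minimizer as the levels are refined. Its analysis rests on the classical growth of products with power-law zeros [10]. The lower bound holds for arbitrary adaptively chosen points. It starts from the usual duality of optimal recovery [13]. The main step turns a gradient formula into a rational matrix function with residues of rank one. We estimate this function by a weighted form of the length–area method [1], with a weight of the kind used in Picone's identity.

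Section 2 describes the method and Section 3 illustrates the rates. Section 4 states the theorems and proves the upper bounds, and Section 5 proves the lower bounds.

## 2. The multilevel method

Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^n$, and let $0<\theta<1$. We seek the minimizer $x^*$ of $f$ on $\mathcal B$, but can evaluate only $f_1,\dots,f_r$. A *method with $m$ values per level* evaluates each $f_i$ at no more than $m$ points of $\mathcal B$ and returns a point $\hat x$. Every choice is a deterministic function of the earlier values. The method knows $r$ and the constants in the assumptions of Section 4.

We put $\beta=\ln(1/\theta)/m$. Then $\alpha>1$, and (1) reads

$$\pi\cot\frac{\pi}{2\alpha}=2n\beta. \tag{2}$$

It is convenient to count evaluations backwards from the finest level. The $j$th one belongs to the level $i(j)=r+1-\lceil j/m\rceil$, and

$$\theta^{r+1}e^{\beta j}\le\theta^{i(j)}\le\theta^{r}e^{\beta j}. \tag{3}$$

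The following algorithm is defined for large $r$.

**Step 0: Initialization**

Put $\epsilon=\theta^{0.9r}$, $N=\lfloor r/(50n)\rfloor$ and $\delta=\theta^{25n}/6$. Steps 1 and 2 take their values from the levels $0.9r\le i<0.95r$, at most $m$ from each.

**Step 1: Global search**

Evaluate the points of a finite $\eta$-net of the ball $\|x\|\le1/2$, where $\eta$ is a small constant. Let $x_0$ be a point with the least observed value.

**Step 2: Newton steps**

Perform $\lceil2\log_2r\rceil$ Newton steps from $x_0$. Use central differences with increment $\epsilon^{1/3}$ for the gradient, and symmetric central second differences with increment $\epsilon^{1/4}$ for the Hessian. Let $\bar x$ be the last iterate, and let $H$ be the difference Hessian at $\bar x$.

**Step 3: Graded interpolation set**

For $k\in\mathcal K=\{\frac12,1,2,\dots,N\}$, put

$$t_k=\delta\Big(\frac kN\Big)^{\alpha},\qquad c_k=\prod_{l\in\mathcal K,\ l\ne k}\Big(1-\Big(\frac kl\Big)^{2\alpha}\Big)^{-1}.$$

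List the points $\bar x\pm t_ke_a$, $a=1,\dots,n$, in order of increasing $k$, where $e_a$ are the coordinate vectors. Evaluate the $j$th point on the level $i(j)$. Thus the outermost points are evaluated first. Writing $\tilde f$ for the observed values, set

$$g_a=\sum_{k\in\mathcal K}c_k\,\frac{\tilde f(\bar x+t_ke_a)-\tilde f(\bar x-t_ke_a)}{2t_k}.$$

**Step 4: Lower level model**

Return the minimizer $\hat x=\bar x-H^{-1}g$ of the model $g^T(x-\bar x)+\frac12(x-\bar x)^TH(x-\bar x)$.

As in the lower level model of [9], the curvature comes from coarser levels and the finest levels correct only the linear term. When the levels are smooth and $m\ge2$, we replace Step 3 by the following.

**Step 3′: Differences within a level**

Split the coordinates into $d=\lceil n/(m-1)\rceil$ groups of at most $m-1$ indices. For $l=0,\dots,d-1$, evaluate $f_{r-l}$ at $\bar x$ and at $\bar x+\theta^{2r}e_a$ for each $a$ in group $l$. Let $g_a$ be the forward difference quotient.

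## 3. Example

We take $n=4$, as in [9], and $\theta=1/4$, which corresponds to a second order discretization with halved mesh widths. Table 1 evaluates the rates in Theorems 4.1 and 4.2. The theorems are asymptotic, the constants of the algorithm have not been optimized, and we report no computations with differential equations.

**Table 1.** Optimal error divided by $\theta^r$, up to constant factors

| $m$ | 1 | 2 | 3 | 5 | 19 |
|---|---|---|---|---|---|
| only the values converge | $r^{5.69}$ | $r^{3.05}$ | $r^{2.23}$ | $r^{1.64}$ | $r^{1.13}$ |
| smooth levels | $r^{5.69}$ | $1$ | $1$ | $1$ | $1$ |

The effect of the grading can be seen in closed form. Omit the index $\frac12$ and let $N\to\infty$. Equally spaced nodes give $c_k=2(-1)^{k+1}$, so the coarse values are not damped. The nodes $t_k\propto k^2$ give, by the product formulas for $\sin$ and $\sinh$,

$$c_k=(-1)^{k+1}\frac{4\pi k}{\sinh\pi k}=1.088,\ -0.094,\ 0.006,\ \dots$$

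These weights decay exponentially, so the outer points tolerate exponentially larger errors. Equation (2) selects the grading for which the two exponential rates agree.

## 4. Convergence of the method

Fix $R>1$, $\mu>0$ and $M>\mu R^2/2$. Let $\mathcal A$ be the space of bounded holomorphic functions on $\{x\in\mathbb C^n:\|x\|<R\}$ that are real at real points, with the supremum norm $\|\cdot\|_{\mathcal A}$. We use the following assumptions.

- **A.1:** $f\in\mathcal A$ and $\|f\|_{\mathcal A}\le M$.
- **A.2:** There is $x^*$ with $\|x^*\|\le\frac12$ and $f(x)\ge f(x^*)+\frac\mu2\|x-x^*\|^2$ on $\mathcal B$.
- **A.3:** $|f_i-f|\le\theta^i$ on $\mathcal B$ for every $i$.
- **A.4:** Each $f_i$ is twice continuously differentiable, with $\|\nabla(f_i-f)\|\le\theta^i$ and $\|\nabla^2(f_i-f)\|\le1$ on $\mathcal B$.

Convexity is not required, and under A.3 alone the levels may be discontinuous.

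Let $E_m(r)$ be the infimum, over all methods with $m$ values per level, of the worst-case error $\|\hat x-x^*\|$ under A.1–A.3. Let $E_m^{s}(r)$ be the same quantity under A.1–A.4. The letters $c,C$ denote positive constants that depend only on $n,m,\theta,R,\mu,M$. Matrix norms are spectral norms.

**Theorem 4.1.** *For every $n,m\ge1$ and all sufficiently large $r$,*

$$c\,r^\alpha\theta^r\le E_m(r)\le C\,r^\alpha\theta^r,$$

*with $\alpha$ given by (1). For $m=1$ the same bounds hold for $E_1^s(r)$.*

**Theorem 4.2.** *Let $m\ge2$ and $d=\lceil n/(m-1)\rceil$. Then*

$$\frac1\mu\le\liminf_{r\to\infty}\frac{E_m^s(r)}{\theta^{r-d+1}}\le\limsup_{r\to\infty}\frac{E_m^s(r)}{\theta^{r-d+1}}\le\frac1{\mu\sqrt{1-\theta^2}}.$$

Thus, on smooth levels, an optimal method lags $d-1$ levels behind the discretization.

**Lemma 4.1.** *Assume A.1–A.3. For a sufficiently small constant $\eta$ and large $r$, we have $\|\bar x\|\le5/8$ and, uniformly in $f$ and $g$,*

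$$\|\hat x-x^*\|\le(\mu^{-1}+o(1))\,\|g-\nabla f(\bar x)\|+C\theta^{1.05r}.$$

*Proof.* Steps 1 and 2 need $O(\log r)$ values, so they fit into their levels. These values have errors at most $\epsilon$. Cauchy's estimates bound the derivatives of $f$ on $\mathcal B$. Hence, at points with $\|x\|\le5/8$, the difference gradient has error at most $C\epsilon^{2/3}$, and the difference Hessian $H_x$ has error at most $C\epsilon^{1/2}$.

By A.2, $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq\mu I$. With $u=\|x-x^*\|$ we have $\|H_x-\nabla^2f(x^*)\|\le C(u+\epsilon^{1/2})$. So there is a constant $u_*\le1/8$ such that, for $u\le u_*$ and large $r$, we have $H_x\succeq\frac\mu2I$ and

$$\|x-H_x^{-1}g-x^*\|\le\|H_x^{-1}\|\,\|g-\nabla f(x)\|+C(u+\epsilon^{1/2})u \tag{4}$$

for every $g$. The errors $u_k$ of the Newton iterates therefore satisfy $u_{k+1}\le C_0\max\{u_k^2,\epsilon^{2/3}\}$ as long as $u_k\le u_*$. Decrease $u_*$ so that $C_0u_*\le1/2$.

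Step 1 gives $\frac\mu2u_0^2\le C\eta^2+2\epsilon$, so $u_0\le u_*$ for small $\eta$ and large $r$. By induction, $u_k\le u_*$ and

$$C_0u_k\le\max\{2^{-2^k},\,C_0^2\epsilon^{2/3}\}.$$

Hence $\|\bar x-x^*\|\le C\epsilon^{2/3}$ and $\|H^{-1}\|\le\mu^{-1}+o(1)$. Now apply (4) at $\bar x$, noting that $\epsilon^{7/6}=\theta^{1.05r}$. □

**Lemma 4.2.** *The weights of Step 3 satisfy $|c_k|\le Ce^{-2n\beta k}$, uniformly in $N$.*

*Proof.* Put $p=2\alpha>2$. First, $0<c_{1/2}\le\prod_{l\ge1}(1-(2l)^{-2})^{-1}=\pi/2$.

For an integer $k$, let $\ell(x)=\ln|1-(k/x)^p|$. This function decreases on $(0,k)$, and it is negative and increasing on $(k,\infty)$. Comparison with integrals gives

$$\sum_{1\le l\le N,\ l\ne k}\ell(l)\ \ge\sum_{l\ge1,\ l\ne k}\ell(l)\ \ge\int_1^\infty\ell(x)\,dx.$$

Integration by parts and (2) give

$$\int_0^\infty\ell(x)\,dx=kp\ \mathrm{p.v.}\!\int_0^\infty\frac{dx}{1-x^p}=k\pi\cot\frac\pi p=2n\beta k.$$

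Finally, $\int_0^1\ell\le p\ln k+p$ and $\ell(\frac12)\ge p\ln k$. Therefore $-\ln|c_k|\ge2n\beta k-p$. □

*Proof of the upper bound in Theorem 4.1.* Step 3 needs $2n(N+1)\le0.04r+2n$ values, so it fits into the levels $i\ge0.95r$. For a fixed coordinate $a$, put

$$G(u)=\frac{f(\bar x+\sqrt u\,e_a)-f(\bar x-\sqrt u\,e_a)}{2\sqrt u}.$$

This function is holomorphic near the disc $|u|\le1/16$ and is bounded there by $4M$. Also $G(0)=\partial_af(\bar x)$. The $c_k$ are the values at $0$ of the Lagrange polynomials for the nodes $t_k^2$. Hermite's remainder formula gives

$$\Big|G(0)-\sum_kc_kG(t_k^2)\Big|\le4M\prod_k\frac{t_k^2}{1/16-t_k^2}\le4M(32\delta^2)^{N+1}\le4M\theta^r.$$

The points with index $k$ have $j\le2n(k+1)$. By (3) and Lemma 4.2, the discretization errors change $g_a$ by at most

$$\sum_k\frac{|c_k|}{t_k}\,\theta^re^{2n\beta(k+1)}\le C\theta^rN^\alpha\sum_kk^{-\alpha}\le Cr^\alpha\theta^r,$$

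since $\alpha>1$. Lemma 4.1 gives the bound for $E_m(r)$, and $E_1^s(r)\le E_1(r)$. □

*Proof of the upper bound in Theorem 4.2.* Use Step 3′. By A.4, the components of $g-\nabla f(\bar x)$ in group $l$ form a vector of norm at most $\theta^{r-l}+C\theta^{2r}$. Summing the squares gives

$$\|g-\nabla f(\bar x)\|\le\frac{\theta^{r-d+1}}{\sqrt{1-\theta^2}}+C\theta^{2r}.$$

Lemma 4.1 completes the proof. □

## 5. Optimality of the convergence rates

Fix $\mu'$ with $\mu<\mu'<2M/R^2$, and put $f^0(x)=\frac{\mu'}2x^Tx$. The *reference run* of a method is the run in which every evaluation returns the value of $f^0$. We construct two problems with distant minimizers that both produce this run.

**Lemma 5.1.** *There is $\kappa>0$ such that, for every $v\in\mathcal A$ with $\|v\|_{\mathcal A}\le\kappa$, both functions $f^0\pm v$ satisfy A.1 and A.2. Every point is at distance at least*

$$\frac{\|\nabla v(0)\|}{\mu'+\max_{\mathcal B}\|\nabla^2v\|}$$

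*from one of their two minimizers.*

*Proof.* By Cauchy's estimates, a small $\kappa$ ensures A.1, Hessians at least $\mu I$ on $\mathcal B$, and $\|\nabla v(0)\|\le\mu/4$. The minimizers $x_\pm$ then have norm at most $1/4$, and A.2 holds.

Let $H_\pm$ be the mean Hessians of $f^0\pm v$ on the segments $[0,x_\pm]$. Then

$$x_--x_+=(H_+^{-1}+H_-^{-1})\nabla v(0).$$

The eigenvalues of $H_\pm$ are positive and at most $\mu'+\max_{\mathcal B}\|\nabla^2v\|$. So $\|x_--x_+\|$ is at least twice the stated quantity. □

*Proof of the lower bound in Theorem 4.2.* In the reference run, differences of points on the same level, taken over the last $d-1$ levels, span a space of dimension at most $(d-1)(m-1)<n$. Choose a unit vector $u$ orthogonal to this space, and put

$$v(x)=\theta^r\sin(\theta^{1-d}u^Tx),\qquad f=f^0\pm v.$$

For $i\le r-d+1$, let $f_i=f^0$. On each later level, $v$ has a common value $v_i$ at the evaluated points, and we let $f_i=f\mp v_i$. For large $r$ both problems satisfy A.1–A.4 and produce the reference run. Lemma 5.1 gives an error of at least $\theta^{r-d+1}/(\mu'+o(1))$. Now let $\mu'\downarrow\mu$. □

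The lower bound in Theorem 4.1 will follow from a statement about rational matrix functions. Let

$$F(\zeta)=\frac I\zeta-\sum_{j=1}^L\frac{a_jA_j}{\zeta-a_j},\qquad \operatorname{rank}A_j\le1,\qquad\|A_j\|\le8nj^2e^{-\beta j}, \tag{5}$$

where the $a_j$ are nonzero real numbers and the $A_j$ are real $n\times n$ matrices.

**Proposition 5.1.** *Let $F$ have the form (5), and let $T\ge2$. If $\|F(\zeta)\|\le e^{-T}$ for all $|\zeta|\ge\rho$, then $\rho\ge cT^\alpha$. The constant $c$ depends only on $n$ and $\beta$.*

Until the end of its proof, all constants depend only on $n$ and $\beta$. For a complex matrix $X$ with singular values $\sigma_a$, put

$$\Phi(X)=\tfrac12\ln\det(I+X^*X)=\tfrac12\sum_a\ln(1+\sigma_a^2).$$

By the Cauchy–Binet formula, the determinant is the sum of the squared moduli of all minors of $X$, including the empty minor $1$. Hence $\Phi$ is smooth and plurisubharmonic. Weyl's inequality for singular values gives

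$$|\Phi(X)-\Phi(X')|\le\tfrac n2\|X-X'\|. \tag{6}$$

We study

$$\Psi(\zeta,\tau)=\Phi(e^\tau F(\zeta)),$$

which is subharmonic in $\zeta$ away from the poles. The symbol $\Delta$ denotes the Laplacian in $\zeta$. Integrals of the form $\int\Delta\Psi$ are unchanged by conformal changes of coordinates.

The next lemma says that, at height $\tau$, only about $\tau/\beta$ poles have an effect.

**Lemma 5.2.** *For $\tau\ge2$, let $\Sigma_\tau=\{\zeta\ne0:1/\tau\le\arg\zeta\le\pi-1/\tau\}$. Then*

$$\int_{\Sigma_\tau}\Delta\Psi(\cdot,\tau)\le\frac{\pi\tau}\beta+C\ln\tau.$$

*Proof.* Let $F_j$ be the function (5) with the sum truncated after $j$ terms, and let $\Psi_j=\Phi(e^\tau F_j)$.

Since $A_l$ has rank at most one, each minor of $F_j$ is affine in each of the coefficients $1/(\zeta-a_l)$. It has degree at most $n$ in $1/\zeta$. Multiplication by

$$P_j=\zeta^n\prod_{l\le j}(\zeta-a_l)$$

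therefore turns every minor into a polynomial of degree at most $n+j$. So $\Psi_j+\ln|P_j|$ is subharmonic on $\mathbb C$ and equals $(n+j)\ln|\zeta|+O(1)$ at infinity. Consequently

$$\int_{\mathbb C\setminus\{0,a_1,\dots,a_j\}}\Delta\Psi_j\le2\pi(n+j). \tag{7}$$

Fix a smooth function $\chi:\mathbb C\to[0,1]$ that vanishes for $|\zeta|\le1/2$ and equals $1$ for $|\zeta|\ge1$. Put

$$\chi_j(\zeta)=\prod_{l\le j}\chi\Big(\frac{\zeta-a_l}{|a_l|\sin(1/\tau)}\Big),\qquad I_j=\int_{\mathbb C\setminus\{0\}}\chi_j\,\Delta\Psi_j.$$

Then $\chi_j\le\chi_{j-1}$. Moreover $\chi_j=1$ on $\Sigma_\tau$, on its mirror image, and near $0$ and $\infty$. The integrals $\int|\Delta\chi|$ and $\int|\nabla\chi|^2$ are invariant under scaling. The product rule and the Cauchy–Schwarz inequality thus give $\int|\Delta\chi_j|\le Cj^2$.

The function $\Psi_j+n\ln|\zeta|$ is smooth at $0$, because $\zeta F_j(\zeta)$ is holomorphic there with value $I$. Also $\Psi_j$ is smooth at infinity. Hence $D_j=\Psi_j-\Psi_{j-1}$ is smooth on the Riemann sphere outside $\{a_1,\dots,a_j\}$.

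On the support of $\chi_j$ we have $|\zeta-a_j|\ge|a_j|/(4\tau)$. By (5) and (6), $|D_j|\le C\tau j^2e^{\tau-\beta j}$ there. Green's formula on the sphere now yields

$$I_j=\int\chi_j\,\Delta\Psi_{j-1}+\int D_j\,\Delta\chi_j\le I_{j-1}+C\tau j^4e^{\tau-\beta j}.$$

Take $J=\lceil(\tau+5\ln\tau)/\beta\rceil$. The last terms have a bounded sum over $j>J$. Together with (7), this gives $I_L\le2\pi(n+J)+C$. If $L\le J$, the same bound follows from (7) alone.

Since the data in (5) are real, $\Psi(\bar\zeta,\tau)=\Psi(\zeta,\tau)$. The integral over $\Sigma_\tau$ is therefore at most $I_L/2$. □

*Proof of Proposition 5.1.* We first choose two circles on which $F$ is controlled, and then integrate a differential inequality between them.

**The two circles.** Let $\rho_*>0$ be a small constant. Since $\sum_j1/(2j^2)<1$, there is $\rho_0\in[\rho_*,2\rho_*]$ with

$$\big|\rho_0-|a_j|\big|\ge\frac{\rho_*}{4j^2}\quad\text{for all }j.$$

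On the circle $|\zeta|=\rho_0$ we then have $|\zeta|/|\zeta-a_j|\le8j^2$ and $|a_j|/|\zeta-a_j|\le9j^2$. So the sum in (5) is bounded there by a constant independent of $\rho_*$. Fix $\rho_*$ so small that $\|F^{-1}\|\le1$ on this circle. The same estimates give $\|\zeta F'\|\le C$ there. In particular $\rho_0<\rho$.

On the circle $|\zeta|=2\rho$, we have $\|F\|\le e^{-T}$, and Cauchy's estimate gives $\|\zeta F'\|\le2e^{-T}$.

Write $\zeta=ie^{s+i\phi}$ with $|\phi|<\pi/2$, and put $s_0=\ln\rho_0$ and $s_1=\ln2\rho$. From now on $\Delta=\partial_s^2+\partial_\phi^2$, subscripts $s,\phi,\tau$ on $\Psi$ denote derivatives, and $2\le\tau\le T$. With $X=e^\tau F$,

$$\Psi_\tau=\sum_a\frac{\sigma_a(X)^2}{1+\sigma_a(X)^2},\qquad\Psi_s=\operatorname{Re}\operatorname{tr}\big[(I+X^*X)^{-1}X^*e^\tau\zeta F'\big].$$

Thus $0\le\Psi_\tau\le n$ and $\Psi_{\tau\tau}\ge0$ everywhere. On the two circles,

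$$\Psi_\tau|_{s_0}\ge n(1-e^{-2\tau}),\qquad\Psi_\tau|_{s_1}\le ne^{2(\tau-T)},\qquad|\Psi_s|\le C. \tag{8}$$

For the last bound at $s_0$, write $e^\tau\zeta F'=XF^{-1}\zeta F'$. At $s_1$, use $\|e^\tau\zeta F'\|\le2$.

**The differential inequality.** Every real affine function of $(s,\phi)$ is the real part of a holomorphic function $w$ of $s+i\phi$. The function $\Phi(e^wF)=\Psi(\zeta,\operatorname{Re}w)$ is subharmonic. Hence, at every point and for all real $b_1,b_2$,

$$\Delta\Psi+2b_1\Psi_{s\tau}+2b_2\Psi_{\phi\tau}+(b_1^2+b_2^2)\Psi_{\tau\tau}\ge0.$$

Put $\gamma=1/\alpha\in(0,1)$ and $\omega(\phi)=\cos^2\gamma\phi$. Choose $b_1=\gamma\tau$ and $b_2=-\gamma\tau\tan\gamma\phi$, and multiply by $\omega/\tau^2$. This gives

$$\frac{\omega\,\Delta\Psi}{\tau^2}+\frac{\omega'\,\Psi_{\phi\tau}}\tau+\frac{2\gamma\,\omega\,\Psi_{s\tau}}\tau+\gamma^2\Psi_{\tau\tau}\ge0. \tag{9}$$

**Integration in $s$ and $\phi$.** Let $\psi(\tau)=\pi/2-1/\tau$. Double integrals are taken over the rectangle $[s_0,s_1]\times[-\psi,\psi]$. Define

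$$Z(\tau)=\iint\Delta\Psi,\qquad V(\tau)=-\iint\omega'\,\Psi_\phi.$$

By Lemma 5.2, $0\le Z\le\pi\tau/\beta+C\ln\tau$. We treat the first three terms of (9) in turn.

The function $\omega-\omega(\psi)$ takes values in $[0,1]$ on the rectangle and vanishes at $\phi=\pm\psi$. Integration by parts and (8) give

$$\iint(\omega-\omega(\psi))\,\Delta\Psi=V+O(1).$$

In particular $-C\le V\le Z+C$. Put $\omega_0=\cos^2(\gamma\pi/2)$. Since $\omega(\psi)\le\omega_0+1/\tau$,

$$\iint\omega\,\Delta\Psi\le\frac{\pi\omega_0}\beta\,\tau+V+C\ln\tau. \tag{10}$$

Since $\omega'$ is odd, differentiation of $V$ gives

$$V'=-\iint\omega'\,\Psi_{\phi\tau}-\psi'(\tau)\,\omega'(\psi)\int_{s_0}^{s_1}\big[\Psi_\phi\big]_{\phi=-\psi}^{\phi=\psi}\,ds.$$

By the divergence theorem and (8), the last integral equals $Z+O(1)=O(\tau)$. As $\psi'=\tau^{-2}$,

$$\iint\omega'\,\Psi_{\phi\tau}\le-V'+\frac C\tau. \tag{11}$$

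For the third term we use

$$2\gamma\int_{-\pi/2}^{\pi/2}\omega\,d\phi=\pi\gamma+\sin\pi\gamma.$$

Integration in $s$ and (8) give

$$2\gamma\iint\omega\,\Psi_{s\tau}\le-n(\pi\gamma+\sin\pi\gamma)+\frac C\tau+Ce^{2(\tau-T)}. \tag{12}$$

The choice of $\alpha$ enters now. By (2),

$$n\sin\pi\gamma=2n\,\omega_0\tan\frac{\pi\gamma}2=\frac{\pi\omega_0}\beta.$$

When (10)–(12) are inserted into the integral of (9), the terms containing $\pi\omega_0/\beta$ and $n\sin\pi\gamma$ cancel. We obtain

$$\frac{n\pi\gamma}\tau\le-\Big(\frac V\tau\Big)'+\gamma^2\iint\Psi_{\tau\tau}+C\Big(\frac{\ln\tau}{\tau^2}+e^{2(\tau-T)}\Big). \tag{13}$$

**Integration in $\tau$.** Integrate (13) over $[2,T]$. The first term on the right contributes $V(2)/2-V(T)/T\le C$, and the last term contributes at most $C$. Since $\Psi_{\tau\tau}\ge0$ and $0\le\Psi_\tau\le n$, the middle term contributes at most $\gamma^2n\pi(s_1-s_0)$. Therefore

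$$s_1-s_0\ge\alpha\ln T-C.$$

As $\rho_0\ge\rho_*$, this proves $\rho\ge cT^\alpha$. □

*Proof of the lower bound in Theorem 4.1.* Add evaluations if necessary, so that the reference run has $m$ on each level. List their points as $y_1,\dots,y_L$, with $L=mr$ and $y_j$ on the level $i(j)$. Fix $\mu'=(\mu+2M/R^2)/2$, and take $\kappa$ from Lemma 5.1. Define a norm on $\mathcal A$ and a number $K\in(0,\infty)$ by

$$q(v)=\max\Big\{\frac{\|v\|_{\mathcal A}}\kappa,\ \max_j\frac{|v(y_j)|}{\theta^{r+1}e^{\beta j}}\Big\},\qquad K\theta^{r+1}=\sup_{q(v)\le1}\|\nabla v(0)\|.$$

Suppose that $q(v)\le1$. Let $f=f^0\pm v$ and $f_i=f\mp v_i$, where $v_i$ is $v$ truncated to the interval $[-\theta^i,\theta^i]$. By (3), both problems satisfy A.1–A.3 and produce the reference run. For $m=1$, let $v_i$ instead be the constant value of $v$ at the point evaluated on level $i$. Then A.4 holds as well. By Lemma 5.1, the worst-case error of the method is at least $cK\theta^r$. It remains to show that $K\ge cr^\alpha$.

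The map $v\mapsto(v,v(y_1),\dots,v(y_L))$ embeds $(\mathcal A,q)$ isometrically into $\mathcal A\times\mathbb R^L$ with the corresponding weighted maximum norm. Extend each functional $v\mapsto\partial_av(0)$ to this product by the Hahn–Banach theorem. This gives vectors $w_j\in\mathbb R^n$ such that

$$\|w_j\|\le\sqrt n\,Ke^{-\beta j},\qquad\Big\|\nabla v(0)-\sum_jw_jv(y_j)\Big\|\le CK\theta^r\|v\|_{\mathcal A}. \tag{14}$$

Every bounded holomorphic function on the complex ball is $v_1+iv_2$ with $v_1,v_2\in\mathcal A$ of no larger norm. So (14) extends to all such functions, with $C$ doubled.

There is a real unit vector $\xi$ such that

$$|\xi^Ty_j|\ge\frac{\|y_j\|}{8\sqrt n\,j^2}\quad\text{for all }j. \tag{15}$$

Indeed, a standard Gaussian vector $\xi_0$ has $|\xi_0^Ty_j|<\|y_j\|/(4j^2)$ with probability at most $1/(4j^2)$. It has $\|\xi_0\|>2\sqrt n$ with probability at most $1/4$. These probabilities sum to less than one, and we normalize a vector that avoids all these events.

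Apply (14) to

$$v(x)=\frac{u^Tx}{z-\xi^Tx},\qquad u\in\mathbb C^n,\quad|z|\ge2R.$$

This function is bounded by $\|u\|$ on the complex ball, and $\nabla v(0)=u/z$. Hence

$$\Big\|\frac Iz-\sum_j\frac{w_jy_j^T}{z-\xi^Ty_j}\Big\|\le CK\theta^r\qquad(|z|\ge2R).$$

Divide by $K$ and substitute $z=\zeta/K$. The matrix becomes a function $F(\zeta)$ of the form (5), with

$$a_j=K\xi^Ty_j,\qquad A_j=w_jy_j^T/a_j.$$

If $y_j=0$, take $a_j=K$ and $A_j=0$. The bound on $\|A_j\|$ in (5) follows from (14) and (15). We have $\|F(\zeta)\|\le C\theta^r$ for $|\zeta|\ge2RK$. Proposition 5.1, with $T=r\ln(1/\theta)-\ln C$, gives $K\ge cr^\alpha$ for large $r$. □

For $m=1$, the levels in this proof differ from $f$ only by constants. The loss of $r^\alpha$ therefore occurs even when every level has exactly the right minimizer.

We close with a consequence for methods that may distribute their work freely over the levels.

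**Corollary 5.1.** *Assume A.1–A.3 for all levels $i\ge1$, and let an evaluation on level $i$ cost $\theta^{-\nu i}$, where $\nu>0$. Let $E(W)$ be the optimal worst-case error of deterministic methods with total cost at most $W$. For every $\alpha'>1$ and large $W$,*

$$c\,W^{-1/\nu}\ln W\le E(W)\le C\,W^{-1/\nu}(\ln W)^{\alpha'},$$

*where the constants may also depend on $\nu$ and $\alpha'$. The upper bound is attained with a fixed number of values per level.*

*Proof.* By (1), $\alpha\to1$ as $m\to\infty$. Choose $m$ with $\alpha\le\alpha'$. The method of Section 2 costs at most $C\theta^{-\nu r}$, and Theorem 4.1 gives the upper bound.

For the lower bound, let $r$ be the finest level whose cost is at most $W$. Put $v(x)=\theta^r\sin\lambda x_1$ with $\lambda=r\ln(1/\theta)/(2R)$. Then $\|v\|_{\mathcal A}\le\theta^{r/2}$. Take $f=f^0\pm v$, with $f_i=f^0$ for $i\le r$ and $f_i=f$ for $i>r$. No method with cost at most $W$ distinguishes these two problems. Lemma 5.1 gives an error of at least $c\lambda\theta^r\ge cW^{-1/\nu}\ln W$. □
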